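# When Is the Huber Loss Needed? Sparse Covariance Estimation From the Sample Covariance Matrix Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust losses are used in sparse covariance estimation on the premise that, under heavy tails, the sample covariance matrix (SCM) does not permit optimal estimation. We test this premise by determining, up to constants, the minimax risk over all functions of the SCM. Consider $n$ samples in dimension $d$ with $4(1+\gamma)$ moments, $\gamma\ge0$. Suppose that the covariance matrix has at most $s$ nonzero entries, each of size at least a constant times $\sqrt{\log d/n}$. Some function of the SCM attains the oracle rate $\sqrt{s/n}$ in mean square if and only if $d\lesssim\sqrt s\,(n\log d)^{\gamma}$. If sparsity is imposed on every row, a greedy selection from the SCM attains the oracle rate with four moments and $n\gtrsim\log d$, although entrywise thresholding does not. We also find the rate in spectral norm, and show that $d$ additional numbers always restore the oracle rate.**

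***Index Terms*—Covariance estimation, heavy tails, Huber loss, minimax lower bound, oracle rate, sparsity.**

## I. Introduction

Many methods in statistics, signal processing and finance take a covariance matrix as input. In high dimensions, this matrix can be estimated accurately only under a structural assumption, most often sparsity. The classical sparse estimators are obtained by processing the sample covariance matrix (SCM). They include thresholding [1], [2] and positive definite $\ell_1$-penalized least squares [3]. For light-tailed data the minimax rates are known [4], [5]. Under a minimal signal strength condition, a concave penalty gives the oracle rate $\sqrt{s/n}$ in Frobenius norm [6], where $s$ is the number of nonzero entries.

The known guarantees for these estimators weaken under heavy tails. The bound $\sqrt{s\log d/n}$ in [3] requires $d\lesssim n^\gamma$ and more than $4(1+\gamma)$ moments. With $2q>4$ moments, the squared risk bound for thresholding in [7] contains the term $sn^{2/q-2}(d^2/s)^{2/q}$. The factor $(d^2/s)^{2/q}$ is also what independent noise with $q$ moments would cost in a sparse vector of length $d^2$ [8].

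A second line of work replaces the SCM by Huber-type or truncated estimators, because the SCM is inaccurate in the entrywise maximum norm [9], [10]. Yu [11] combines the Huber loss with a concave penalty. This gives the oracle rate under $4(1+\gamma)$ moments when $\gamma>0$ and $n\gtrsim(\log d)^{1+1/(2\gamma)}$.

These results do not say whether the Huber loss is *necessary*. A better penalty might rescue the squared loss, or forming the SCM might destroy information. The distinction also matters when only the SCM is stored or released. We therefore ask for the minimax risk over all functions of the SCM. To our knowledge, this quantity has not been studied under heavy tails.

We determine it for every $\gamma\ge0$. For four moments and under a minimal signal strength condition, the squared Frobenius risks have the following orders.

| Estimators allowed | $s$ nonzero entries in total | $r$ nonzero entries per row |
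|---|---|---|
| Entrywise rules applied to the SCM | $\min\{s,\ d^2/n\}$ | $\min\{dr,\ d^2/n\}$ |
| All functions of the SCM | $\min\{s,\ d\sqrt s/n\}$ | $dr/n$ |
| All functions of the data | $s/n$ | $dr/n$ |

The lower bounds for functions of the SCM rest on an exact identity: one outlier and one Gaussian factor can give the SCM the same distribution. The upper bounds use the fact that large errors in the SCM are driven by $d$ coordinates and cannot occur independently in $d^2$ entries. As a result, the factor $(d^2/s)^{2/q}$ of [7] is replaced by its square root under total sparsity and disappears under row sparsity.

### A. Notations

For a matrix $\mathbf X$, $\|\mathbf X\|_p$ is the entrywise $\ell_p$ norm, $\|\mathbf X\|_{\rm F}$ the Frobenius norm and $\|\mathbf X\|_{\rm op}$ the spectral norm. The matrix $\mathbf X_{\mathcal E}$ equals $\mathbf X$ on the index set $\mathcal E$ and is zero elsewhere. We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\gamma$.

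## II. Problem Formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d. with unknown mean and covariance matrix $\mathbf\Sigma^*\succ\mathbf 0$, where $n\ge2$ and $d\ge4$. Let $\mathcal S$ be the support of $\mathbf\Sigma^*$, including the diagonal. Let $\mathbf y_1,\dots,\mathbf y_N$ be the $N=n(n-1)/2$ vectors $(\mathbf x_i-\mathbf x_j)/\sqrt2$, $i<j$. The usual unbiased SCM and its error are

$$\mathbf S=\frac1N\sum_{m=1}^N\mathbf y_m\mathbf y_m^\top,\qquad \mathbf Z=\mathbf S-\mathbf\Sigma^*.$$

If the Huber loss in [11] is replaced by the squared loss, the data-fitting term becomes $\frac12\|\mathbf\Sigma-\mathbf S\|_{\rm F}^2$ plus a constant. The resulting estimator is a function of $\mathbf S$ for every penalty, barrier and number of stages, provided that the tuning parameters are fixed or chosen from $\mathbf S$.

**Assumption 1.** *For some $\gamma\ge0$ and $q=2(1+\gamma)$, we have $\mathbb E|y_{mk}|^{2q}\le1$ for all $k\in[d]$.*

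After rescaling, this follows from the moment assumption of [11]. The distributions in the proofs of our lower bounds satisfy that assumption too.

**Definition 2.** Let $\mathcal P(s,r,\beta)$ consist of the distributions satisfying Assumption 1 for which $\mathbf\Sigma^*$ has at most $s$ nonzero entries, at most $r$ in each row, all of magnitude at least $\beta$. The totally sparse and row-sparse classes are

$$\mathcal T(s,\beta)=\mathcal P(s,d,\beta),\quad 2d\le s\le d^2,\qquad\quad \mathcal R(r,\beta)=\mathcal P(dr,r,\beta),\quad 2\le r\le d.$$

For the second class we put $s=dr$. For a class $\mathcal P$, let

$$R_{\rm scm}(\mathcal P)=\inf_f\sup_{P\in\mathcal P}\mathbb E\|f(\mathbf S)-\mathbf\Sigma^*\|_{\rm F}^2,$$

where $f$ ranges over all measurable maps. Let $R_{\rm all}(\mathcal P)$ be the same infimum over all functions of the data. A superscript "op" indicates the spectral norm.

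Throughout, $\lambda=\sqrt{L/n}$. Unless stated otherwise, $L=\log(ed^2/s)$ and we assume $L\le n$. We use the constants

$$A=4^{q-1}+14,\qquad \kappa=\tfrac14\big(\mathbb E|g|^{2q}\big)^{-1/(2q)},\quad g\sim\mathcal N(0,1).$$

The minimal signal strength condition is

$$8A\lambda\le\beta\le\kappa^2. \tag{1}$$

It allows $\beta\asymp\sqrt{\log d/n}$ once $n$ exceeds a large multiple of $\log d$. Our rates involve

$$\theta_b=\frac1n\Big(\frac{nd}{b}\Big)^{1/q},\qquad \Psi(\theta,\beta)=\min\{1,\ \theta^2,\ \theta^q\beta^{2-q}\},$$

where the last term is omitted if $\beta=0$. The quantity $\theta_b$ is the amount by which one outlier, supported on $b$ coordinates, can move entries of $\mathbf S$ with constant probability.

## III. Algorithm

### A. Greedy selection from the SCM

The inputs are $\mathbf S$, the bounds $s$ and $r$, and a threshold $t\ge0$.

1. Initialize $\widehat{\mathcal S}$ as the diagonal.
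2. Scan the pairs $k<l$ with $|S_{kl}|>t$ in decreasing order of $|S_{kl}|$. Add $(k,l)$ and $(l,k)$ to $\widehat{\mathcal S}$ if the enlarged set has at most $s$ elements, and at most $r$ in each row.
3. Return $\widehat{\mathbf\Sigma}=\mathbf S_{\widehat{\mathcal S}}$.

This takes $O(d^2\log d)$ operations.

### B. Thresholding with diagonal information

Let $\alpha=1/\lambda$ and define

$$H_{kl}=\frac1N\sum_{m=1}^N\big(|y_{mk}y_{ml}|-\alpha\big)_+.$$

Thus $H_{kk}$ is the difference between the $k$-th sample variance and its truncated version. Our second estimator uses $\mathbf S$ and these $d$ numbers only:

$$\widetilde\Sigma_{kl}=S_{kl}\,1\{|S_{kl}|>2A\lambda+H_{kk}+H_{ll}\}. \tag{2}$$

Entry-dependent thresholds were introduced in [12], where they are computed from the empirical variances of all $d^2$ products.

## IV. Theoretical Results

We begin with the two facts behind the rates. The first describes the error of the SCM.

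**Proposition 3.** *Suppose that Assumption 1 holds, and let $L\ge1$ be arbitrary. Put $X_{kl}=(H_{kl}-4^{q-1}\lambda)_+$. There is a random matrix $\mathbf W$ with nonnegative entries such that*

$$|Z_{kl}|\le A\lambda+W_{kl}+X_{kl}\quad\text{for all }k,l, \tag{3}$$

*and the following hold:*

(a) $\mathbb EZ_{kl}^2\le3/n$ *and* $\mathbb E\|\mathbf W\|_{\rm F}^2\le72d^2e^{-2L}/n$;

(b) $X_{kl}\le(X_{kk}+X_{ll})/2$ *and* $\mathbb EX_{kk}^q\lesssim n^{1-q}$, *so that* $\mathbb EX_{kk}^2\lesssim1/n$;

(c) $\mathbb E\|\mathbf X\|_{2q}^q\lesssim dn^{1-q}$.

Part (c) controls the $\ell_{2q}$ norm of $\mathbf X$, although each entry may have only $q$ moments. The second fact identifies what the SCM loses.

**Proposition 4.** *Let $2\le b\le d$ be an integer, and let $\vartheta,\omega\in(0,1]$ satisfy $\omega\vartheta^q\le\theta_b^q$. Let $\mathbf u$ be uniform on the vectors in $\{0,\pm1\}^d$ with exactly $b$ nonzero entries, and put*

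$$\mathbf\Sigma_{\mathbf u}=\kappa^2(\mathbf I+\vartheta\mathbf u\mathbf u^\top),\qquad Q_{\mathbf u}=\mathcal N(\mathbf 0,\mathbf\Sigma_{\mathbf u}).$$

*There is a centered distribution $P_0$ with covariance matrix $\mathbf\Sigma_0=\kappa^2(1+\omega\vartheta b/d)\mathbf I$ such that, for every Borel set $B$,*

$$P_0(\mathbf S\in B)\ge\frac\omega3\,\mathbb E_{\mathbf u}Q_{\mathbf u}(\mathbf S\in B). \tag{4}$$

*Both $P_0$ and $Q_{\mathbf u}$ satisfy Assumption 1.*

Our main result shows that these two facts give matching bounds.

**Theorem 5.** *Let $\theta=\theta_{\sqrt s}$. Under* (1),

$$R_{\rm all}(\mathcal T(s,\beta))\asymp\frac sn,\qquad R_{\rm scm}(\mathcal T(s,\beta))\asymp\frac sn+s\,\Psi(\theta,\beta).$$

*Without a signal strength condition,*

$$R_{\rm all}(\mathcal T(s,0))\asymp s\lambda^2,\qquad R_{\rm scm}(\mathcal T(s,0))\asymp s\lambda^2+s\,\Psi(\theta,0).$$

*The rates for $R_{\rm scm}$ are attained by the greedy estimator with $t=\beta/2$ if $\theta\le1$, and by the zero matrix otherwise.*

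**Corollary 6.** *Along any sequence of problems satisfying* (1) *with $n\to\infty$, we have $R_{\rm scm}(\mathcal T(s,\beta))=O(s/n)$ if and only if*

$$d=O\big(\sqrt s\,(n\beta)^{2\gamma}\big).$$

*For $\beta\asymp\sqrt{\log d/n}$, this condition is $d=O\big(\sqrt s\,(n\log d)^\gamma\big)$.*

Since $s\ge d$, the condition holds whenever $d\le n^{2\gamma}$. This doubles the exponent required in [3]. When the condition fails, no penalty can give the squared loss the oracle risk. Once $d\ge\sqrt s\,n^{1+2\gamma}$, no function of the SCM improves on the zero matrix by more than a constant factor in worst-case risk.

The answer is different under row sparsity.

**Theorem 7.** *For every $\gamma\ge0$,*

$$R_{\rm scm}(\mathcal R(r,\beta))\asymp R_{\rm all}(\mathcal R(r,\beta))\asymp\begin{cases}dr/n&\text{under (1)},\\ dr\lambda^2&\text{if }\beta=0.\end{cases}$$

*These rates are attained by the greedy estimator with $t=\beta/2$. In spectral norm,*

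$$R^{\rm op}_{\rm all}(\mathcal R(r,0))\asymp r^2\lambda^2,\qquad R^{\rm op}_{\rm scm}(\mathcal R(r,0))\asymp r^2\lambda^2+r^2\,\Psi(\theta_r,0).$$

In Frobenius norm, a robust loss therefore gains at most a constant factor on the row-sparse class. This holds even with four moments and $d$ exponential in $n$. The next result shows that it cannot be achieved by treating the entries separately.

**Proposition 8.** *Let $0\le\beta\le\kappa^2$. Every estimator of the form $\widehat\Sigma_{kl}=f_{kl}(S_{kk},S_{kl},S_{ll})$, with deterministic functions $f_{kl}$, satisfies*

$$\sup_{P\in\mathcal R(r,\beta)}\mathbb E\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\rm F}^2\gtrsim dr\,\Psi(\theta_r,\beta).$$

This covers generalized thresholding of covariances or correlations at any fixed level. For $\gamma=0$ the bound is $\min\{dr,d^2/n\}$, which either $\mathbf 0$ or $\mathbf S$ already attains. Since $\mathcal R(\lfloor s/d\rfloor,\beta)\subseteq\mathcal T(s,\beta)$, the first row of the table in Section I follows.

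At a prescribed confidence level, the greedy estimator does not need to know $r$.

**Corollary 9.** *Let $L=\log(ed)$ and $\delta\in(0,1)$. There is a function of $\mathbf S$, depending only on $(n,d,\gamma,\delta)$, with the following property. For all $r$ and all $P\in\mathcal R(r,4A\lambda)$, its Frobenius error is $\lesssim\sqrt{dr/(n\delta)}$ with probability at least $1-\delta$.*

Finally, the loss in Theorem 5 can be repaired with $d$ additional numbers.

**Proposition 10.** *Let $L\ge\log(ed^2/s)$ be arbitrary. On $\mathcal T(s,\beta)$, the estimator* (2) *satisfies $\mathbb E\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma^*\|_{\rm F}^2\lesssim s\lambda^2$. If $\beta\ge8A\lambda$, the bound improves to $s/n$.*

With $L=\log(ed)$, this estimator does not depend on $s$. Unlike [11, Theorem 13], neither of the last two results needs $\gamma>0$ or more than a constant multiple of $\log d$ samples.

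*Remark 11.* The rates in Theorems 5 and 7 are also attained by positive definite estimators. The minimizer of $\frac12\|\mathbf\Sigma-\widehat{\mathbf\Sigma}\|_{\rm F}^2-n^{-1}\log\det\mathbf\Sigma$ replaces each eigenvalue $x$ of $\widehat{\mathbf\Sigma}$ by $(x+\sqrt{x^2+4/n})/2$, which is within $n^{-1/2}$ of $x_+$. The Frobenius error grows by at most $\sqrt{d/n}$. The spectral error at most doubles, up to an additive $n^{-1/2}$. This step need not preserve zeros.

## V. Conclusions

We have determined when the SCM is an adequate summary of heavy-tailed data for sparse covariance estimation. In Frobenius norm it is always adequate under row sparsity. Under total sparsity it yields the oracle rate exactly in the range of Corollary 6, and $d$ marginal statistics suffice outside that range. As in [11], our classes place no upper bound on $\|\mathbf\Sigma^*\|_{\rm op}$, and the lower bounds use this freedom. We have not determined the rates under such a bound, or for general pairs $(s,r)$.

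## Appendix A: Proofs of Statistical Theory

We start with three lemmas and then prove the results of Section IV. The first lemma quantifies a classical phenomenon: deleting the largest term of a sum improves its integrability (see, e.g., [13]).

**Lemma 12.** *Let $\xi_1,\dots,\xi_\nu$ be independent and nonnegative. Put $T=\sum_i\xi_i$, $T'=T-\max_i\xi_i$ and $M=\sum_i\mathbb E\xi_i^q$. If $a\ge4^{q-1}\mathbb ET$, then*

$$\mathbb E(T-a)_+^q\le4^{q-1}M,\qquad \mathbb E(T'-a)_+^{2q}\le4^{q-1}M^2.$$

*Proof:* Both $T$ and $T'$ are nondecreasing in each $\xi_i$. By monotone convergence we may assume that the variables are bounded. Let $i^*$ index a largest term. Let $(U,p,I)$ be either $(T,q,[\nu])$ or $(T',2q,[\nu]\setminus\{i^*\})$, so that $U=\sum_{i\in I}\xi_i$.

Let $U_i$ be the value of $U$ when $\xi_i$ is replaced by zero. Then $U_i\le U$, the variable $U_i$ is independent of $\xi_i$, and $U=U_i+\xi_i$ for $i\in I$. Put $\phi=(U-a)_+$ and $\phi_i=(U_i-a)_+$. Since $\phi\le\phi_i+\xi_i$ for $i\in I$,

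$$\phi^p+a\phi^{p-1}=U\phi^{p-1}\le2^{p-2}\sum_{i\in I}\xi_i^p+2^{p-2}\sum_{i=1}^\nu\xi_i\phi_i^{p-1}.$$

The last term has expectation at most $2^{p-2}\,\mathbb ET\,\mathbb E\phi^{p-1}\le a\,\mathbb E\phi^{p-1}$. Hence $\mathbb E\phi^p\le2^{p-2}\,\mathbb E\sum_{i\in I}\xi_i^p$, which gives the first claim. The second follows from $\sum_{i\ne i^*}\xi_i^{2q}\le\sum_{i\ne j}\xi_i^q\xi_j^q$ and independence. ∎

The next lemma uses the standard exchange argument for greedy algorithms [14].

**Lemma 13.** *Let $P\in\mathcal P(s,r,\beta)$ and $0\le t\le\beta/2$. For the greedy estimator, put*

$$\mathbf\Delta=\widehat{\mathbf\Sigma}-\mathbf\Sigma^*,\qquad\mathcal F=\widehat{\mathcal S}\setminus\mathcal S,\qquad\mathcal M=\{e\in\mathcal S\setminus\widehat{\mathcal S}:|S_e|>t\}.$$

*There is an at most three-to-one map $\varphi:\mathcal M\to\mathcal F$ such that $|\Delta_e|\le|Z_e|+|Z_{\varphi(e)}|$ on $\mathcal M$. On the rest of $\mathcal S\cup\mathcal F$ we have $|\Delta_e|\le2|Z_e|$, and elsewhere $\Delta_e=0$. Consequently,*

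$$\|\mathbf\Delta\|_{\rm F}^2\le10\|\mathbf Z_{\mathcal S}\|_{\rm F}^2+10\|\mathbf Z_{\mathcal F}\|_{\rm F}^2. \tag{5}$$

*Proof:* On $\widehat{\mathcal S}$ we have $\Delta_e=Z_e$. If $e\in\mathcal S\setminus\widehat{\mathcal S}$ and $|S_e|\le t$, then $|\Sigma_e^*|\le|\Sigma_e^*|/2+|Z_e|$, so $|\Delta_e|\le2|Z_e|$.

We construct $\varphi$ on pairs $k<l$ and extend it by symmetry. The algorithm enforces $d+1$ constraints of the form "at most $c$ pairs from a family $\mathcal K$". One family contains all pairs and has $c=\lfloor(s-d)/2\rfloor$. Each of the others contains the pairs incident to one index and has $c=r-1$. The pairs in $\mathcal S$ satisfy every constraint.

Assign each pair of $\mathcal M$ to one constraint that caused its rejection. Suppose that $j\ge1$ pairs are assigned to $(\mathcal K,c)$. The algorithm accepted exactly $c$ pairs from $\mathcal K$, all before scanning these $j$ pairs. At most $c-j$ of the accepted pairs lie in $\mathcal S$, so at least $j$ lie in $\mathcal F$. Map the $j$ rejected pairs injectively to them.

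Each pair belongs to three families, so $\varphi$ is at most three-to-one. The scanning order gives $|S_e|\le|S_{\varphi(e)}|=|Z_{\varphi(e)}|$. Hence $|\Delta_e|=|\Sigma^*_e|\le|Z_e|+|Z_{\varphi(e)}|$. ∎

The Gaussian lower bounds below are of a standard type [4], [5]. We verify them for our classes.

**Lemma 14.** *On both $\mathcal T(s,\beta)$ and $\mathcal R(r,\beta)$, we have $R_{\rm all}\gtrsim s/n$ if $\beta\le\kappa^2$, and $R_{\rm all}\gtrsim s\lambda^2$ if $\beta=0$. Moreover, $R_{\rm all}^{\rm op}(\mathcal R(r,0))\gtrsim r^2\lambda^2$.*

*Proof:* Let $Jb\le d$, and let $\mathbf\Gamma$ be a $J\times J$ covariance matrix with diagonal entries at most 2. Put

$$\mathbf\Sigma(\mathbf\Gamma)=\kappa^2\big(\mathbf I+(\mathbf\Gamma\otimes\mathbf 1_b\mathbf 1_b^\top)\oplus\mathbf 0\big).$$

The law $\mathcal N(\mathbf 0,\mathbf\Sigma(\mathbf\Gamma))$ satisfies Assumption 1. Its samples can be simulated from samples of $\mathcal N(\mathbf 0,\mathbf\Gamma)$. Subtracting $\kappa^2\mathbf I$ and averaging over blocks converts any $\widehat{\mathbf\Sigma}$ into an estimator $\widehat{\mathbf\Gamma}$ with

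$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma(\mathbf\Gamma)\|\ge\kappa^2b\,\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\| \tag{6}$$

in both the Frobenius and spectral norms.

First let $\mathbf\Gamma$ be diagonal with entries in $\{1,1+n^{-1/2}\}$. Increasing one entry gives an $n$-sample Kullback–Leibler divergence of at most $1/4$. Assouad's lemma [15, Ch. 2] and (6) give a Frobenius risk $\gtrsim Jb^2/n$. Taking $(J,b)=(1,\lfloor\sqrt{s/2}\rfloor)$ or $(\lfloor d/r\rfloor,r)$ proves the first claim. Taking $(J,b)=(1,r)$ gives a spectral risk $\gtrsim r^2/n$.

Now let $\beta=0$. For the class $\mathcal T$, put $r=\lfloor s/d\rfloor$. Let $m=\lfloor d/r\rfloor$. If $m<64$, then $L\lesssim1$ and the preceding bounds suffice. Otherwise $\log m\le L\lesssim\log m$. Take $b=\lfloor r/2\rfloor$, $J=2m$ and

$$\mathbf\Gamma=\begin{pmatrix}\mathbf I&\epsilon\mathbf\Pi\\ \epsilon\mathbf\Pi^\top&\mathbf I\end{pmatrix},\qquad\epsilon=\frac14\sqrt{\frac{\log m}n}\le\frac14,$$

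where $\mathbf\Pi$ is a permutation matrix. Each row of $\mathbf\Sigma(\mathbf\Gamma)$ has at most $r$ nonzero entries.

At most $2^m\lfloor m/2\rfloor!$ permutations lie within Hamming distance $m/2$ of a given one. Hence there is an $m/2$-separated family of log-cardinality at least $(m/2)\log(m/8)\ge(m/4)\log m$. The corresponding matrices $\mathbf\Gamma$ have squared Frobenius distances at least $2m\epsilon^2$. Their $n$-sample divergences from $\mathcal N(\mathbf 0,\mathbf I)$ equal $-\frac{nm}2\log(1-\epsilon^2)\le\frac m{16}\log m$.

Fano's inequality [15, Ch. 2] gives a Frobenius risk $\gtrsim m\lambda^2$ for $\mathbf\Gamma$. Since $\|\cdot\|_{\rm F}^2\le2m\|\cdot\|_{\rm op}^2$, the spectral risk is $\gtrsim\lambda^2$. Now apply (6) and $mb^2\asymp s$. ∎

### A. Proof of Proposition 3

*Proof:* Let $\nu=\lfloor n/2\rfloor\ge n/3$. By Hoeffding's representation [16], the average of an even function over $\mathbf y_1,\dots,\mathbf y_N$ is a convex combination of averages over $\nu$ disjoint pairs of samples. Every expectation bounded below is that of a convex function of such an average, possibly matrix-valued. By Jensen's inequality, we may bound it with $\nu$ independent vectors $\mathbf y_1,\dots,\mathbf y_\nu$ in place of the $N$ dependent ones. In particular, $\mathbb EZ_{kl}^2\le1/\nu$.

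Let $\psi(x)=\operatorname{sgn}(x)\min(|x|,\alpha)$, and let $V_{kl}$ be the centered average of $\psi(y_{mk}y_{ml})$. Since $|x-\psi(x)|=(|x|-\alpha)_+\le x^2/\alpha$,

$$\mathbb EH_{kl}\le\lambda,\qquad|Z_{kl}|\le|V_{kl}|+H_{kl}+\lambda.$$

Thus (3) holds with $W_{kl}=(|V_{kl}|-13\lambda)_+$.

(a) The summands of $V_{kl}$ are bounded by $2\alpha$ and have variance at most one. Put $h=\nu\lambda/2$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\pm hV_{kl}}\le e^{h\lambda/2}$. Using $x_+^2\le h^{-2}e^{hx}$, $h\lambda\ge L/6$ and $h^2\ge n/36$,

$$\mathbb EW_{kl}^2\le2h^{-2}e^{-12h\lambda}\le72e^{-2L}/n.$$

(b) The first inequality follows from $|y_{mk}y_{ml}|\le(y_{mk}^2+y_{ml}^2)/2$ and two uses of the convexity of $x\mapsto x_+$. For the second, apply Lemma 12 with

$$\xi_i=(|y_{ik}y_{il}|-\alpha)_+/\nu,\qquad a=4^{q-1}\lambda,\qquad M\le\nu^{1-q}.$$

Finally, $\mathbb EX_{kk}^2\lesssim n^{2/q-2}\le1/n$.

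(c) The map $\mathbf H\mapsto\|\mathbf X\|_{2q}^q$ is convex, so we again work with independent vectors. Let $v_k=\max_{i\le\nu}|y_{ik}|$. Put $Y_{kl}=(T'-a)_+$, where $T'$ is formed from the variables $\xi_i$ above. Then $X_{kl}\le v_kv_l/\nu+Y_{kl}$. For the first term,

$$\mathbb E\|\mathbf v\mathbf v^\top/\nu\|_{2q}^q=\nu^{-q}\sum_k\mathbb Ev_k^{2q}\le d\nu^{1-q}.$$

For the second term, Jensen's inequality and Lemma 12 give

$$\mathbb E\|\mathbf Y\|_{2q}^q\le\Big(\sum_{k,l}\mathbb EY_{kl}^{2q}\Big)^{1/2}\le2^{q-1}d\nu^{1-q}.$$

The triangle inequality completes the proof. ∎

### B. Proof of Proposition 4

*Proof:* Let $P_0$ be the law of

$$\mathbf x=\kappa\big(\mathbf g+\eta\sqrt{n\vartheta\zeta}\;\mathbf u\big),$$

where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$, $\eta\sim\mathrm{Bernoulli}(\omega/n)$, $\zeta\sim\chi^2_{n-1}/(n-1)$ and $\mathbf u$ are independent. All four are drawn afresh for each sample. Since $\mathbb E\mathbf u=\mathbf 0$ and $\mathbb E\mathbf u\mathbf u^\top=(b/d)\mathbf I$, the mean and covariance are as stated.

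Jensen's inequality gives $\mathbb E\zeta^q\le\mathbb E|g|^{2q}$. Therefore

$$\mathbb E\big|\eta\sqrt{n\vartheta\zeta}\,u_k\big|^{2q}=\omega(\vartheta/\theta_b)^q\,\mathbb E\zeta^q\le\mathbb E|g|^{2q}.$$

It follows that $(\mathbb E|x_k|^{2q})^{1/(2q)}\le1/2$. The same bound holds under $Q_{\mathbf u}$, and it implies Assumption 1.

Now consider an $n\times d$ data matrix $\kappa(\mathbf G+\mathbf f\mathbf u^\top)$. Here $\mathbf u$ is fixed, and $\mathbf G$ has i.i.d. standard Gaussian entries independent of $\mathbf f$. Let the rows of $\mathbf O\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. Then

$$(n-1)\mathbf S=\kappa^2(\mathbf O\mathbf G+\mathbf O\mathbf f\mathbf u^\top)^\top(\mathbf O\mathbf G+\mathbf O\mathbf f\mathbf u^\top).$$

The law of $\mathbf O\mathbf G$ is invariant under orthogonal transformations on the left. Hence the conditional law of $\mathbf S$ depends on $\mathbf f$ only through $\|\mathbf O\mathbf f\|_2^2$. This is the classical invariance behind the noncentral Wishart distribution [17].

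Under $Q_{\mathbf u}$, the data have this form with $\mathbf f\sim\mathcal N(\mathbf 0,\vartheta\mathbf I)$, so $\|\mathbf O\mathbf f\|_2^2\sim\vartheta\chi^2_{n-1}$.

Under $P_0$, exactly one sample has $\eta=1$ with probability $\omega(1-\omega/n)^{n-1}\ge\omega/3$. Condition on this event, on the index $i$ of that sample, and on its vector $\mathbf u$. The data then have the same form with $\mathbf f=\sqrt{n\vartheta\zeta}\,\mathbf e_i$, and

$$\|\mathbf O\mathbf f\|_2^2=(n-1)\vartheta\zeta\sim\vartheta\chi^2_{n-1}.$$

The conditional law of $\mathbf S$ is therefore exactly its law under $Q_{\mathbf u}$. Averaging over $\mathbf u$ proves (4). ∎

The next two lemmas turn these propositions into risk bounds.

**Lemma 15.** *Let $P\in\mathcal P(s,r,\beta)$, $t=\beta/2$ and $\theta=\theta_{s/\min(r,\sqrt s)}$. The greedy estimator satisfies $\mathbb E\|\mathbf\Delta\|_{\rm F}^2\lesssim s\lambda^2+s\theta^2$. If $\beta\ge4A\lambda$, then*

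$$\mathbb E\|\mathbf\Delta\|_{\rm F}^2\lesssim s/n+s\min\{\theta^2,\theta^q\beta^{2-q}\}.$$

*Proof:* By Proposition 3(a), both $\mathbb E\|\mathbf Z_{\mathcal S}\|_{\rm F}^2$ and $\mathbb E\|\mathbf W\|_{\rm F}^2$ are $\lesssim s/n$. The random set $\mathcal F$ has at most $s$ elements, and at most $r$ in each row and column. The Cauchy–Schwarz inequality and Proposition 3(b) give

$$\|\mathbf X_{\mathcal F}\|_q^q\le\min\Big\{\sqrt s\,\|\mathbf X\|_{2q}^q,\ r\sum_kX_{kk}^q\Big\}.$$

Parts (b) and (c) of Proposition 3, followed by the inequalities of Hölder and Jensen, now yield

$$\mathbb E\|\mathbf X_{\mathcal F}\|_q^q\lesssim s\theta^q,\qquad\mathbb E\|\mathbf X_{\mathcal F}\|_{\rm F}^2\lesssim s\theta^2. \tag{7}$$

Together with (3) and (5), this proves the first claim.

Suppose that $t\ge2A\lambda$. For $e\in\mathcal F$ we have $|Z_e|>t$, so (3) gives $\max(W_e,X_e)\ge|Z_e|/4$. Hence

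$$\|\mathbf Z_{\mathcal F}\|_{\rm F}^2\le16\|\mathbf W\|_{\rm F}^2+16\sum_{e\in\mathcal F}X_e^2\,1\{X_e>t/4\}. \tag{8}$$

The last sum is at most $\min\{\|\mathbf X_{\mathcal F}\|_{\rm F}^2,\ (t/4)^{2-q}\|\mathbf X_{\mathcal F}\|_q^q\}$. The second claim follows from (5) and (7). ∎

**Lemma 16.** *Let $2\le b\le d$ be an integer and $0\le\beta\le\kappa^2$. Then*

$$R_{\rm scm}^{\rm op}\big(\mathcal P(d+b^2-b,\,b,\,\beta)\big)\gtrsim b^2\,\Psi(\theta_b,\beta).$$

*Proof:* Apply Proposition 4 with

$$\vartheta=\min\{1,\max(\theta_b,\beta/\kappa^2)\},\qquad\omega=\min\{1,(\theta_b/\vartheta)^q\}. \tag{9}$$

Since $\kappa^2\vartheta\ge\beta$, the laws $P_0$ and $Q_{\mathbf u}$ belong to the class. If $\theta_b\ge\beta/\kappa^2$, then $\omega=1$ and $\vartheta=\min(1,\theta_b)$. Otherwise $\omega\vartheta^2=\theta_b^q(\beta/\kappa^2)^{2-q}$. In both cases $\omega\vartheta^2\gtrsim\Psi(\theta_b,\beta)$.

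Put $D=\kappa^2\vartheta b/4$. Then $\|\mathbf\Sigma_{\mathbf u}-\mathbf\Sigma_0\|_{\rm op}\ge\kappa^2\vartheta(b-1)\ge2D$. Suppose that $f(\mathbf S)$ has error less than $D$ with probability at least $3/4$ under every $Q_{\mathbf u}$. Then (4) gives

$$P_0\big(\|f(\mathbf S)-\mathbf\Sigma_0\|_{\rm op}\ge D\big)\ge\omega/4.$$

So in every case, some law in the class makes the error at least $D$ with probability at least $\omega/4$. The risk is at least $\omega D^2/4$. ∎

### C. Proof of Theorem 5 and Corollary 6

*Proof:* The claims about $R_{\rm all}$ follow from Lemma 14 and Proposition 10. The latter is proved below using only Proposition 3.

The upper bounds for $R_{\rm scm}$ follow from Lemma 15 with $r=d$, and from $\|\mathbf\Sigma^*\|_{\rm F}^2\le s$. For the lower bounds, combine Lemma 14 with Lemma 16 for $b=\lfloor\sqrt{s/2}\rfloor$. This choice satisfies $b\ge2$, $d+b^2\le s$, $b^2\asymp s$ and $\theta_b\ge\theta_{\sqrt s}$.

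For the corollary, put $\Lambda=d/(\sqrt s\,(n\beta)^{2\gamma})$. Then

$$n\theta^q\beta^{2-q}=\Lambda,\qquad n\theta^2=\Lambda^{2/q}(n\beta^2)^{1-2/q}\ge\Lambda^{2/q}.$$

Thus $\min\{n,\Lambda^{2/q},\Lambda\}\le n\Psi(\theta,\beta)\le\Lambda$. As $n\to\infty$, the middle quantity is bounded if and only if $\Lambda$ is bounded. ∎

### D. Proof of Theorem 7

*Proof:* For $s=dr$, Lemma 15 applies with $\theta=\theta_d$, and $\theta_d^2=n^{2/q-2}\le1/n$. Together with Lemma 14, this proves the Frobenius rates. The spectral lower bounds follow from Lemma 14 and from Lemma 16 with $b=r$.

For the spectral upper bounds, let $\mathcal G=\mathcal S\cup\mathcal F$. This set has at most $2r$ elements in each row and column. By Lemma 13 and (3),

$$|\Delta_e|\le2A\lambda+W'_e+X'_e\quad\text{on }\mathcal G,$$

where $\mathbf W'$ and $\mathbf X'$ are nonnegative and supported on $\mathcal G$, with $\|\mathbf W'\|_{\rm F}\le4\|\mathbf W\|_{\rm F}$ and $\|\mathbf X'\|_{2q}\le4\|\mathbf X\|_{2q}$.

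For nonnegative unit vectors $\mathbf v,\mathbf w$, we have $\sum_{\mathcal G}v_kw_l\le2r$. Hölder's inequality then gives

$$\sum_{\mathcal G}X'_{kl}v_kw_l\le\|\mathbf X'\|_{2q}\Big(\sum_{\mathcal G}v_k^2w_l^2\Big)^{\frac1{2q}}\Big(\sum_{\mathcal G}v_kw_l\Big)^{1-\frac1q}\le(2r)^{1-\frac1q}\|\mathbf X'\|_{2q}.$$

Consequently,

$$\|\mathbf\Delta\|_{\rm op}\lesssim r\lambda+\|\mathbf W\|_{\rm F}+r^{1-1/q}\|\mathbf X\|_{2q}.$$

Since $d^2e^{-2L}\le r^2$, Proposition 3 yields $\mathbb E\|\mathbf\Delta\|_{\rm op}^2\lesssim r^2(\lambda^2+\theta_r^2)$. If $\theta_r>1$, use the zero matrix instead, whose risk is at most $r^2$.

For $R_{\rm all}^{\rm op}$, run the algorithm on the matrix with entries $N^{-1}\sum_m\psi(y_{mk}y_{ml})$. Its error satisfies (3) with $\mathbf X=\mathbf 0$, and Lemma 13 holds for any symmetric input. The same argument gives the bound $r^2\lambda^2$. ∎

### E. Proof of Proposition 8

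*Proof:* Take $\vartheta,\omega$ from (9) with $b=r$, and put $\omega'=\omega r/d$. Then $\omega'\vartheta^q\le\theta_d^q$, so Proposition 4 applies with parameters $(d,\vartheta,\omega')$. For $k\ne l$, define

$$a_{kl}=\mathbb E_{\mathbf u}\mathbb E_{Q_{\mathbf u}}\widehat\Sigma_{kl}^2,\qquad a'_{kl}=\mathbb E_{\mathbf u}\mathbb E_{Q_{\mathbf u}}\big(\widehat\Sigma_{kl}-\kappa^2\vartheta u_ku_l\big)^2.$$

Then $a_{kl}+a'_{kl}\ge\kappa^4\vartheta^2/2$. By (4), the risk under $P_0$ is at least $(\omega'/3)\sum_{k\ne l}a_{kl}$.

Independently of $\mathbf u$, partition $[d]$ uniformly at random into $\lfloor d/r\rfloor$ blocks of size $r$ and remaining singletons. Set the entries of $\mathbf\Sigma_{\mathbf u}$ between different blocks to zero. The resulting Gaussian law belongs to $\mathcal R(r,\beta)$.

A given pair $k\ne l$ shares a block with probability at least $r/(4d)\ge\omega'/4$. In that case $(S_{kk},S_{kl},S_{ll})$ has the same law as under $Q_{\mathbf u}$. The average risk over these Gaussian laws is therefore at least $(\omega'/4)\sum_{k\ne l}a'_{kl}$. Adding the two bounds shows that the maximal risk is

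$$\gtrsim\omega'd^2\vartheta^2=dr\,\omega\vartheta^2\gtrsim dr\,\Psi(\theta_r,\beta).\qquad∎$$

### F. Proof of Corollary 9

*Proof:* We use Lepski's method [18]. For $j\in[d]$, let $\widehat{\mathbf\Sigma}_j$ be the greedy estimator with bounds $(dj,j)$ and $t=2A\lambda$. By (5), (8) and Proposition 3(b), for all $j\ge r$ simultaneously,

$$\|\widehat{\mathbf\Sigma}_j-\mathbf\Sigma^*\|_{\rm F}^2\le\frac{dj}n\,\Xi,\qquad\Xi=\frac n{dr}\Big(10\|\mathbf Z_{\mathcal S}\|_{\rm F}^2+160\|\mathbf W\|_{\rm F}^2+160r\sum_kX_{kk}^2\Big).$$

Proposition 3 gives $\mathbb E\Xi\le C$ for a constant $C$ depending only on $\gamma$. Put $\epsilon_j=\sqrt{Cdj/(n\delta)}$. Let $\hat r$ be the smallest $i$ such that $\|\widehat{\mathbf\Sigma}_i-\widehat{\mathbf\Sigma}_j\|_{\rm F}\le2\epsilon_j$ for all $j\ge i$.

By Markov's inequality, $\Xi\le C/\delta$ with probability at least $1-\delta$. On this event $\hat r\le r$, and hence $\|\widehat{\mathbf\Sigma}_{\hat r}-\mathbf\Sigma^*\|_{\rm F}\le3\epsilon_r$. ∎

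### G. Proof of Proposition 10

*Proof:* Let $t_{kl}$ be the threshold in (2). By Proposition 3(b) and the definition of $\mathbf X$,

$$2(A\lambda+X_{kl})\le t_{kl}\le4A\lambda+X_{kk}+X_{ll}.$$

If an entry outside $\mathcal S$ is kept, then $|Z_{kl}|>t_{kl}$, and (3) gives $|Z_{kl}|\le2W_{kl}$. Such entries contribute at most $4\,\mathbb E\|\mathbf W\|_{\rm F}^2\lesssim s/n$ to the risk. The kept entries of $\mathcal S$ contribute at most $3s/n$.

A discarded entry of $\mathcal S$ satisfies

$$|\Sigma_{kl}^*|\le4A\lambda+X_{kk}+X_{ll}+|Z_{kl}|,$$

so its contribution is $\lesssim\lambda^2$. If $\beta\ge8A\lambda$, the first term is at most $|\Sigma_{kl}^*|/2$. Then $|\Sigma_{kl}^*|\le2(X_{kk}+X_{ll}+|Z_{kl}|)$, and the contribution is $\lesssim1/n$. Summing over the fixed set $\mathcal S$ completes the proof. ∎

## References

[1] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, no. 6, pp. 2577–2604, 2008.

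[2] A. J. Rothman, E. Levina, and J. Zhu, "Generalized thresholding of large covariance matrices," *J. Am. Stat. Assoc.*, vol. 104, no. 485, pp. 177–186, 2009.

[3] L. Xue, S. Ma, and H. Zou, "Positive-definite $\ell_1$-penalized estimation of large covariance matrices," *J. Am. Stat. Assoc.*, vol. 107, no. 500, pp. 1480–1491, 2012.

[4] T. T. Cai and H. H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, vol. 40, no. 5, pp. 2389–2420, 2012.

[5] P. Rigollet and A. B. Tsybakov, "Estimation of covariance matrices under sparsity constraints," arXiv:1205.1210, 2012.

[6] Q. Wei and Z. Zhao, "Large covariance matrix estimation with oracle statistical rate," in *Proc. IEEE Int. Conf. Acoust. Speech Signal Process.*, 2023.

[7] X. Chen, M. Xu, and W. B. Wu, "Covariance and precision matrix estimation for high-dimensional time series," *Ann. Statist.*, vol. 41, no. 6, pp. 2994–3021, 2013.

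[8] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, no. 3, pp. 1347–1377, 2021.

[9] M. Avella-Medina, H. S. Battey, J. Fan, and Q. Li, "Robust estimation of high-dimensional covariance and precision matrices," *Biometrika*, vol. 105, no. 2, pp. 271–284, 2018.

[10] Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou, "User-friendly covariance estimation for heavy-tailed distributions," *Statist. Sci.*, vol. 34, no. 3, pp. 454–471, 2019.

[11] J. Yu, "Robust large covariance matrix estimation under Huber loss," manuscript.

[12] T. T. Cai and W. Liu, "Adaptive thresholding for sparse covariance matrix estimation," *J. Am. Stat. Assoc.*, vol. 106, no. 494, pp. 672–684, 2011.

[13] T. Mori, "The strong law of large numbers when extreme terms are excluded from sums," *Z. Wahrsch. Verw. Gebiete*, vol. 36, pp. 189–194, 1976.

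[14] B. Korte and D. Hausmann, "An analysis of the greedy heuristic for independence systems," *Ann. Discrete Math.*, vol. 2, pp. 65–74, 1978.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Am. Stat. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[18] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, pp. 454–466, 1991.
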